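# A Short Proof that Positive-Bounded and Arbitrary Counterexamples Are Incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counterexample-guided inductive synthesis (CEGIS), a learner proposes programs and a verifier refutes them. Jha and Seshia state that, for learners with finite memory, arbitrary counterexamples and counterexamples bounded by the positive examples give incomparable synthesis power. We give a short, self-contained proof. One direction is the pigeonhole principle. The other uses a learner with one counter and a diagonal argument with one inequality. The proof also covers minimal counterexamples, and it avoids a gap in each half of the original argument.

## 1 Introduction

Many program synthesizers alternate between guessing a program and asking a verifier for a counterexample. The designer chooses the verifier, so it matters whether one kind of counterexample is more useful than another. Jha and Seshia [1] compare a verifier that may return any counterexample with a *positive-bounded* verifier, which returns only counterexamples smaller than some positive example already seen. Their main result on this question [1, Theorem 5.3] is that neither verifier dominates the other when the learner has finite memory.

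The difficult direction is that the restricted verifier can be the more useful one. Two features keep our proof of it short.

1. **The learner recovers one number.** It needs only a bound on the examples it has forgotten. It does not reconstruct them or call a second learning algorithm.
2. **The verifier's answers are known in advance.** In the lower bound they can be read off the name of the guess, before the target has been built. No simulated answer is ever revised, and neither locking sequences nor the recursion theorem are needed.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4.1 contains the whole proof. Section 4.2 discusses variations of the model, and Section 5 concludes.

## 2 Background and Related Work

### 2.1 Formal Synthesis

The theorem appears in [1] and in its preliminary version [2]. From [1] we take two ideas: a special example can announce that the target is finite, and the silence of the bounded verifier locates the largest example seen.

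The two separating families of [1] have to be replaced.

- Lemma 5.4 of [1] uses the intervals $\{0,\dots,k\}$. These can be identified with no verifier at all, by guessing the interval up to the largest example.
- Lemma 5.5 of [1] transfers a run from an infinite target to a finite one. The verifier's answers do not transfer, since an infinite guess is always refuted when the target is finite.

Proposition 4.4 shows that the second gap cannot be closed by any family with a decidable inclusion relation. This is why our proof contains a computability argument.

### 2.2 Learning of Formal Languages

Our first family is a form of Gold's classical example [3]. Our treatment of finite memory follows the bounded memory states model [6, 7].

The closest earlier work is by Jain and Kinber [4], who discovered that bounded counterexamples can help an iterative learner where arbitrary ones cannot. Their learners may guess languages outside the family. With that freedom they learn every indexed family from arbitrary counterexamples, so their separation does not give the theorem considered here. They also show that some indexed family cannot be learned in this way if guesses must stay inside it. In [5] they show that telling the learner the largest example seen removes this obstacle.

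Our second family exploits the same phenomenon, and diagonalizing against learners is standard in that literature. What we add is the particular construction and its short analysis. No cited result is used in the proofs.

## 3 Preliminaries

### 3.1 Basic Notation

An *indexed family* is a sequence $L_0,L_1,\dots$ of nonempty subsets of $\mathbb N$ for which $x\in L_i$ is decidable from $i$ and $x$. A *transcript* for $L$ is an infinite sequence over $L\cup\{\bot\}$ in which every element of $L$ occurs. Its entries other than $\bot$ are called *examples*.

### 3.2 CEGIS Definitions

**Definition 3.1.** Let $L$ be the target and $H$ a guess.

- An *arbitrary* verifier returns any element of $H\setminus L$.
- The *minimal* verifier returns the least element of $H\setminus L$.
- A *positive-bounded* verifier returns any element of $H\setminus L$ that is smaller than some example seen so far.

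Each returns $\bot$ exactly when it has no such element.

**Definition 3.2.** A *state* consists of an index in the family, called the guess, and a finite word of additional memory. A *learner* has an initial state and a computable update map. In each round it receives the next transcript entry and the verifier's answer to its current guess, and computes its next state from these and its current state.

The learner *identifies $L$ with finite memory* if, for every transcript of $L$ and all permitted answers, it visits only finitely many states and its guess denotes $L$ from some round on.

We write $\mathtt{cegis}$, $\mathtt{mincegis}$ and $\mathtt{pbcegis}$ for the classes of indexed families all of whose members are so identified by one learner, using the respective verifier.

In [1], the learner keeps an index and further finite information. Definition 3.2 makes this precise without bounding the amount in advance. Some condition on the states is necessary, since otherwise one growing word could hold the whole history.

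Our proof does not depend on the remaining conventions of [1].

- That paper asks for *consistent* learners, whose guesses contain all past examples and no past counterexample. Both learners in Section 4.1 are consistent, use at most one bit besides the guess, and reach a constant state. The lower bounds do not assume consistency.
- The learners work on all transcripts. The lower bounds use only the non-redundant transcripts of [1], which repeat no example and show $\bot$ only after the target is exhausted.
- It does not matter whether the current round's example counts as already seen.

## 4 Results

### 4.1 Positive-Bounded vs. Arbitrary Counterexamples

**Theorem 4.1.** $\mathtt{cegis}\not\subseteq\mathtt{pbcegis}$ and $\mathtt{pbcegis}\not\subseteq\mathtt{cegis}$. The same holds with $\mathtt{mincegis}$ in place of $\mathtt{cegis}$.

The minimal verifier is one of the arbitrary verifiers, so $\mathtt{cegis}\subseteq\mathtt{mincegis}$. The theorem therefore follows from the next two lemmas.

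**Lemma 4.2.** $\mathtt{cegis}\not\subseteq\mathtt{pbcegis}$.

*Proof.* We use the following family.

> **Language Family 1.** The set $\mathbb N$ and the intervals $I_k=\{0,\dots,k\}$ for $k\in\mathbb N$.

Every number outside the target exceeds every example, so a positive-bounded verifier always answers $\bot$. On the transcript $0,1,2,\dots$, a learner that identifies $\mathbb N$ is in the same state after reading $j$ as after reading $k$, for some $j<k$. Continue both prefixes with $\bot,\bot,\dots$. The learner then makes the same guesses for $I_j$ as for $I_k$, so it fails on one of them.

With an arbitrary verifier, start with the guess $\mathbb N$, and on a counterexample $c$ switch to $I_{c-1}$. The guess always contains the target, and it shrinks until it equals the target. ∎

**Lemma 4.3.** $\mathtt{pbcegis}\not\subseteq\mathtt{mincegis}$.

*Proof.* Call a natural number a *marker* if it is not divisible by 3. Let $A_0,A_1,\dots$ be uniformly decidable sets of multiples of 3, each containing 0. They will be chosen in Step 2.

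> **Language Family 2.** For each $e$, take the languages
>
> - $A_e$;
> - $P_e(m,p)=A_e\cup\{m,p\}$, for distinct markers $m,p$;
> - $F_e(m,t)=\{a\in A_e: a\le t\}\cup\{m\}$, for a marker $m$ and a multiple $t$ of 3 with $t>m$.
>
> Place them in *column* $e$ by the increasing map $x\mapsto 2^e(2x+1)$. These expressions, computably numbered, are the indices.

This is an indexed family, and different columns are disjoint. When working in column $e$, we omit the subscript and write $x$ for $2^e(2x+1)$.

**Step 1: for every choice of the sets $A_e$, the family is in $\mathtt{pbcegis}$.**

The learner guesses $A_0$ until the first example reveals the column. It then proceeds as follows.

1. Guess $A$ until a marker $m$ appears as an example. From then on, let $t$ be the least multiple of 3 that is at least $m$ and at least every example and counterexample received in later rounds.
2. Guess $P(m,t+1)$ and, in the next round, $P(m,t+2)$. Call the two added markers *probes*. Repeat until both guesses of a pair are answered $\bot$.
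3. From then on, guess $F(m,t)$ with the current value of $t$.

If a second marker $p\ne m$ ever appears as an example, the learner guesses $P(m,p)$ forever. One bit records this event, and everything else can be read from the index of the guess.

Targets of the forms $A$ and $P(m,p)$ are clearly identified. Two observations hold for every target in the column.

*(a) Only probes are returned as counterexamples to guesses in this column.* Indeed, any element of $A$ smaller than an element of the target belongs to the target.

*(b) In phase 3 the guess contains all examples seen.* The target has at most one marker besides $m$, so one of the last two probes lies outside it. The answer was nevertheless $\bot$, so all examples before $m$ are at most $t+2$. They are multiples of 3, hence at most $t$. Later examples are at most $t$ by definition.

Now let the target be $F(m,u)$. All examples and counterexamples in phases 2 and 3 are at most $u$, so $t\le u$. By (a), each counterexample raises $t$, so phase 2 ends. The guess then settles on some $F(m,t)\subseteq F(m,u)$, and (b) gives equality.

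The learner is also consistent. Its guesses contain all past examples, by (b) in phase 3 and by construction otherwise. A refuted probe is never used again, because $t$ moves past it. Any counterexample to the initial guess lies in another column.

**Step 2: for a suitable choice of the sets $A_e$, the family is not in $\mathtt{mincegis}$.**

Enumerate all learners, allowing partial computable update maps. We build $A=A_e$ to defeat the $e$-th.

For a finite set $D$ of markers, define a verifier $V_D$. To a guess in column $e$, it returns the least marker of the guess outside $D$, or $\bot$ if there is none. To a guess in another column, it returns that column's copy of 0. These answers are computable from the index alone. *Whatever $A$ turns out to be, $V_D$ is the minimal verifier for $A\cup D$.*

For a state $s$ and a marker $m$, the *test* $(s,m)$ is the run of the learner from $s$ on the entries $m,\bot,\bot,\dots$ with verifier $V_{\{m\}}$. If this run is defined and visits finitely many states, let $b(s,m)$ be the largest $t$ for which it guesses the index $F(m,t)$, or 0 if there is none. Otherwise $b(s,m)$ is undefined.

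After the first round of a test, each state determines the next. We can therefore compute $b(s,m)$ by waiting for one of these states to repeat. Thus $b$ is partial computable and does not depend on $A$.

We now list the elements $a_0<a_1<\cdots$ of $A$, starting with $a_0=0$. At stage $n$, run the learner on $a_0,\dots,a_n$ with verifier $V_\emptyset$. Let $s_n$ be the state reached and $m_n$ the least marker not returned in this run. Then compute $b(s_n,m_n)$. If these computations halt, in $k\ge1$ steps in all, and

$$b(s_n,m_n)\ \ge\ a_n, \tag{1}$$

put $a_{n+1}=a_n+3k$. Otherwise $A=\{a_0,\dots,a_n\}$.

To decide whether $x\in A$, follow the construction until it stops, reaches some $a_n\ge x$, or spends more than $x$ steps on one stage. No later element can equal $x$. So the sets $A_e$ are uniformly decidable.

Suppose that the $e$-th learner identifies the family with the minimal verifier.

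*Case 1: $A$ is infinite.* The run on $a_0,a_1,\dots$ with $V_\emptyset$ is a valid run for the target $A$. It visits finitely many states, and so receives finitely many distinct counterexamples. Hence there are only finitely many pairs $(s_n,m_n)$, and the left side of (1) is bounded. But (1) holds for every $n$, and $a_n\to\infty$.

*Case 2: $A=\{a_0,\dots,a_n\}$.* The run on $a_0,\dots,a_n$ begins a valid run for $A$, so $s_n$ and $m_n$ are defined. The language $L=A\cup\{m_n\}$ is in the family, since it equals $F(m_n,t)$ for large $t$. As $V_\emptyset$ never returned $m_n$ in this run, $V_{\{m_n\}}$ would have given the same answers. Following the run by the test $(s_n,m_n)$ therefore gives a valid run for $L$.

So the test visits finitely many states and guesses $L$. Since $L$ contains $a_n$ and exactly one marker, every index of $L$ has the form $F(m_n,t)$ with $t\ge a_n$. Thus (1) holds and $a_{n+1}$ exists.

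Both cases are contradictory, so no learner identifies the family with the minimal verifier. ∎

### 4.2 The Role of the Candidate Space

Theorem 4.1 is now proved. This subsection explains why Step 2 needs undecidability and how the proof adapts when the learner has more freedom.

**Proposition 4.4.** If $L_j\subseteq L_i$ is decidable from $i$ and $j$, then the indexed family is in $\mathtt{cegis}$.

*Proof.* In each round the learner first stores the counterexample or, if the answer is $\bot$, stores the guess as *accepted*. It then stores the example, unless that example lies in an accepted guess. Nothing is stored twice. Its next guess is the least index whose language contains all stored examples and accepted guesses, and no stored counterexample.

An index of the target always qualifies, and the constraints only grow, so the guess settles. The final guess is never refuted, so it is accepted and lies inside the target. It also contains every example, so it equals the target. After it is accepted, nothing new is stored. ∎

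For example, the proposition applies to the family of [1, Lemma 5.5] when its infinite members are taken to be $\{2^j:j\ge i\}$.

*Remark (queries about finite sets).* The definitions in [1] require guesses to belong to the family, but its proofs also query singletons. Theorem 4.1 remains true if learners may guess any explicitly listed finite set. Lemma 4.2 and Step 1 are unchanged.

At stage $n$ of Step 2, let $V_D$ answer a list by its least element outside $\{a_0,\dots,a_n\}\cup D$, or $\bot$ if there is none. Include the column-$e$ entries of guessed lists in the maximum defining $b$. Increase $a_{n+1}$, if necessary, to a multiple of 3 above every list entry met during the stage. Every answer is then correct for the final set $A\cup D$. So equal pairs $(s_n,m_n)$ still give equal tests, and a list for $L$ contains $a_n$. Both cases go through.

*Remark (other indexings).* As in [1], our families come with their indexing. Suppose instead that a learner may choose any uniformly decidable indexing of the same languages, and need not be consistent. Lemma 4.2 is unchanged. In Family 2, omit the languages $P$, stop counting 1 as a marker, and add 1 to every $F(m,t)$. Step 1 then gives identification with the probing guesses $F(t+1,t+3)$ and $F(t+2,t+3)$.

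In Step 2, let $e$ enumerate pairs of a learner and a program for an indexing. From any index of a member one can compute its column, whether it contains 1, and if so its marker. Thus $V_\emptyset$ and $V_{\{m\}}$ remain computable, and they are valid arbitrary verifiers for $A$ and $A\cup\{1,m\}$. Feed 1 after $m$ in each test. Replace (1) by the condition that the test visits finitely many states and makes a guess containing both 1 and $a_n$. Case 2 applies to $A\cup\{1,m_n\}$. Case 1 applies because members containing 1 are finite. So $\mathtt{cegis}$ and $\mathtt{pbcegis}$ are incomparable in this model too.

## 5 Conclusion

Each verifier supplies information that the other does not. An arbitrary verifier can refute a guess beyond the examples seen, while a positive-bounded verifier reveals how far the forgotten examples extend. The two families above isolate these two effects.

One variation is not settled here: whether the classes remain incomparable when learners must be consistent and may also choose their own indexing of the family.
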